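# The Value of Timing in Influence Maximization with Dynamic Personal Perception

Claude

*Autonomous unpublished manuscript*

**Abstract**—When relevant items are promoted in a sequence of promotions, each promotion changes the user perceptions met by the next. The resulting influence maximization problem is neither monotone nor submodular, and its known guarantee decays exponentially with the number of hops. In this paper, we determine its approximability exactly when perceptions are updated between promotions. The answer depends on one local parameter, the *carryover* $\gamma$. For $\gamma\le1$, a campaign of $T$ promotions beats one promotion by at most $\psi=1+\gamma+\dots+\gamma^{T-1}$ on every network, and the best polynomial-time ratio is $\min\{1-1/e,\,(1-e^{-T})/\psi\}$. For $\gamma>1$, two promotions already have an unbounded advantage, and every constant ratio is NP-hard. For complementary items with preference lift $\lambda$ and association probability $r$, we have $\gamma=(\lambda-1)(1-r)/r$, and the threshold for unrestricted $T$ and $\gamma\le 1$ is $1-\max\{\gamma,1/e\}$. The key step is a local-to-global inequality that bounds every dynamic campaign by the reverse reachable sets of the initial network.

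## I. Introduction

*Influence maximization* (IM) [2] seeks the seeds that start the largest cascade in a social network. Teng et al. [1] extended it to *Influence Maximization based on Dynamic Personal Perception* (IMDPP). There, a firm spends one budget on $T$ promotions of complementary and substitutable items, and adoptions change the parameters of later diffusion. They showed that IMDPP is inapproximable in general. The ratio they state for their algorithm Dysim is
$$(1-1/\sqrt e-\epsilon)\min\{(P_{\rm minpref}P_{\rm minact})^H,\;P_{\rm minext}^H\},$$
where $H$ is the number of hops and the three parameters are the smallest probabilities in the instance. This leaves two basic questions. How much can a sequence of promotions gain over a single one? Which dynamics allow a guarantee that survives long cascades?

Consider one user, a camera and a lens. When she buys the camera, she adds the lens with probability $r$. If she does not, her probability of accepting a later recommendation of the lens rises from $p$ to $\lambda p$. If the camera and the recommendation come in the same promotion, she buys the lens with probability $r+p-rp$. If they come in consecutive promotions, she buys it with probability
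$$r+(1-r)\lambda p=(r+p-rp)+\gamma\,rp,\qquad \gamma=\frac{(\lambda-1)(1-r)}{r}.$$
Timing thus recovers a fraction $\gamma$ of the overlap $rp$ that a single promotion wastes. We call this fraction the *carryover*.

Passing from one user to a network raises three challenges. (i) *Compounding*: a gain at every hop could multiply to $\lambda^H$. (ii) *Blocking*: early adopters do not relay later promotions, so the objective is neither monotone nor submodular. (iii) *Irreversibility*: later probabilities depend on earlier cascades, so reverse sampling cannot simulate a campaign [1].

We show that the carryover nevertheless determines the worst case exactly. Let $\mathrm{OPT}_T$ be the optimal spread with $T$ promotions, and let $\psi_\gamma(j)=1+\gamma+\dots+\gamma^{j-1}$, with $\psi_\gamma(0)=0$.

| Carryover | Supremum of $\mathrm{OPT}_T/\mathrm{OPT}_1$ | Approximation threshold |
|---|---|---|
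| $0\le\gamma\le 1/e$ | $\psi_\gamma(T)$ | $1-1/e$ |
| $1/e\le\gamma\le1$ | $\psi_\gamma(T)$ | $(1-e^{-T})/\psi_\gamma(T)$ |
| $\gamma>1$, $T\ge2$ | $\infty$ | no constant |

These results concern perceptions that are updated between promotions, whereas [1] updates them after every step. Sec. V-B shows that the guarantees cannot extend to stepwise updates. Our contributions are as follows.

- We prove a local-to-global inequality for sequences of promotions (Theorem 2). It holds on every directed network, for any number of items and hops, and for history-dependent updates.
- We design an algorithm, *Reverse sampling for Oblivious SEeding* (Rose), that attains the ratios above (Theorem 3). It does not need to know $\gamma$, $T$ or the update rule.
- We prove matching hardness for all $\gamma$ and $T$ (Theorem 1).
- We obtain the exact threshold for complementary items in terms of lift and association (Theorem 4).

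## II. Related Work

Kempe et al. [2] introduced the triggering model, which includes the Independent Cascade (IC) and Linear Threshold (LT) models. Borgs et al. [4] introduced reverse reachable sets. Mossel and Roch [3] proved that submodularity passes from local rules to the global spread, and Chen [12] recently did the same for all higher-order alternating differences. These theorems concern a single cascade whose outcome is independent of the order of events. Our inequality concerns an order-dependent process. Its proof borrows from [3] the idea of reading a uniform threshold from both ends.

For complementary items, Lu et al. [5] give data-dependent sandwich bounds, and Hung et al. [6] combine social influence with item inference. Banerjee et al. [7] obtain a constant ratio for welfare when users share one valuation. All three consider one promotion. Schoenebeck and Tao [10] and Li et al. [11] show that small violations of submodularity can be amplified by recursive gadgets into strong inapproximability. Our tree gadget is in that spirit.

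In multi-round IM [8], rounds are independent and adopters propagate again, so the objective remains submodular. Cascade scheduling [9] orders the decisions of individual users. The closest work is [1], which also derives constant ratios for static parameters from a submodularity lemma that is said to extend to triggering models. When triggering sets are redrawn in each promotion, Example 1 shows that this extension fails, and Theorem 1 rules out a constant ratio for unrestricted $T$. To our knowledge, no earlier work gives a hop-independent guarantee against dynamic multi-promotion campaigns.

## III. Problem Formulation

Let $V$ be the set of users and $I$ the set of items. A *node* is a pair $(u,x)\in N=V\times I$, and it *adopts* when $u$ adopts $x$. Node $v$ has a positive rational cost $c_v$ and a positive integer importance $w_v$. Let $n=|N|$ and $W=\sum_v w_v$. We write $[\cdot]$ for an indicator and set $0^0=1$.

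The *perception* of $v$ is the distribution of a random triggering set $\Theta_v\subseteq N\setminus\{v\}$. We describe it by $f_v(X)=\Pr[\Theta_v\text{ meets }X]$. Three kinds of nodes serve as examples.

- An *IC node* includes each $v'$ in $\Theta_v$ independently, with the probability of the edge $v'\to v$. In the notation of [1], the edge $(u',x)\to(u,x)$ has probability $P_{\rm act}(u',u)P_{\rm pref}(u,x)$. Edges between different items are item associations. We say that $v$ *follows* $v'$ if the edge $v'\to v$ has probability 1.
- An *LT node* always has $|\Theta_v|\le1$.
- A *$q$-receptive node* acts as an IC node with probability $q$, and otherwise has $\Theta_v=\emptyset$.

A *campaign* is a sequence $(S_1,\dots,S_T)$ of seed sets. Promotion $t$ takes place on the set $N_t$ of nodes that have not yet adopted. Each of them draws a fresh, independent triggering set from its current perception. The new adopters form the least set $A_t\subseteq N_t$ that contains $S_t\cap N_t$ and every $v\in N_t$ whose triggering set meets $A_t$. All perceptions are then updated as a function of $(A_1,\dots,A_t)$. A node is *static* if its perception never changes.

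Each promotion is thus a live-edge process on user-item pairs, as in the proof of [1, Lemma 1]. Each adoption is recommended once, so seeding a node that has already adopted has no effect. The model of [1] also allows such a node to recommend again, which we do not consider.

**Definition 1 (IMDPP with updates between promotions).** The spread $\sigma(S_1,\dots,S_T)$ is the expected total importance of $A_1\cup\dots\cup A_T$. Given a budget $b\ge\min_v c_v$, maximize the spread subject to $\sum_t\sum_{v\in S_t}c_v\le b$. The optimum is denoted by $\mathrm{OPT}_T$.

**Definition 2 (Carryover).** For $\gamma\ge0$ and a perception $f_v$, let
$$g_v(A,X)=\mathbb E\big[\gamma^{[\Theta_v\text{ meets }A]}\,[\Theta_v\text{ meets }X]\big]=\gamma f_v(X)+(1-\gamma)\big(f_v(A\cup X)-f_v(A)\big).$$
An instance has *carryover at most $\gamma$* if the following holds at every update. Let $A$ be the set of adopters of the promotion just completed. Let $v$ be a remaining node, with perception $f_v$ during that promotion and $f_v'$ afterwards. Then, for every set $X$ of remaining nodes,
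$$\big(1-f_v(A)\big)\,f'_v(X)\le g_v(A,X).\tag{1}$$

The left side is the probability that $v$ declines $A$ and then accepts $X$. For $\gamma=0$, condition (1) says that splitting two exposures between promotions is no better than giving them together. The condition weakens as $\gamma$ grows.

**Lemma 1.** *Condition (1) holds in the following cases.*

*(a) The node is an IC node, and the update multiplies each incoming probability by at most $\Lambda\ge1$, where $(\Lambda-1)(1-f_v(A))\le\gamma f_v(A)$. In particular, $\gamma=0$ suffices if no probability increases.*

*(b) The node is a static LT node, and $\gamma=0$.*

*(c) The node is a static $q$-receptive node, and $\gamma=1-q$.*

*Proof.* The sets $A$ and $X$ are disjoint.

(a) By independence, $g_v(A,X)=(1-f_v(A)+\gamma f_v(A))f_v(X)$. It remains to show $f'_v(X)\le\Lambda f_v(X)$. Keep each member of the new triggering set independently with probability $1/\Lambda$. The thinned set meets $X$ with probability at least $f_v'(X)/\Lambda$ and at most $f_v(X)$.

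(b) The function $f_v$ is additive, so $g_v(A,X)=f_v(X)$.

(c) Both sides of (1) equal $(1-f_v(A))f_v(X)$. ∎

**Example 1.** Take one item, static nodes and unit importance. Node $v_2$ follows $h_1,h_2,h_3$, and eight $\frac12$-receptive nodes follow $v_1$ and $v_2$. Seed $v_1$ in promotion 1 and $h_1$ in promotion 2. Each of the eight nodes adopts with probability $3/4$. Adding $h_2$ to promotion 1 lowers this to $1/2$, so the spread changes by $-1$. If $h_3$ is already in promotion 1, adding $h_2$ changes the spread by $+1$. Hence the spread is neither monotone nor submodular. ■

For $\gamma\le1$, define
$$\rho(\gamma,T)=\min\Big\{1-\frac1e,\ \frac{1-e^{-T}}{\psi_\gamma(T)}\Big\}.$$

**Theorem 1.** *Fix a rational $\gamma\ge0$, an integer $T\ge1$ and $\epsilon>0$. Consider the instances with carryover at most $\gamma$ and unit importance.*

*(a) If $\gamma\le1$, it is NP-hard to approximate $\mathrm{OPT}_T$ within $\rho(\gamma,T)+\epsilon$, and $\sup \mathrm{OPT}_T/\mathrm{OPT}_1\ge\psi_\gamma(T)$. Both claims hold even for one item and static nodes.*

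*(b) If $\gamma>1$ and $T\ge2$, it is NP-hard to approximate $\mathrm{OPT}_T$ within any constant, and $\mathrm{OPT}_T/\mathrm{OPT}_1$ is unbounded.*

We use the following form of Feige's theorem [13], proved in [14, Proposition 3.2]. Fix $d\ge1$ and $0<\eta<1/e$. Given an integer $k$ and a family $\mathcal P$ of sets, each containing exactly a $1/k$ fraction of a universe, it is NP-hard to distinguish two cases.

- **Yes:** some $k$ sets cover the universe.
- **No:** for every $\mu\le d$, any $\mu k$ sets cover at most a fraction $1-e^{-\mu}+\eta$.

A *gadget* is a fixed instance with an output node and $d$ *ports*, which are nodes without incoming edges. Its perceptions depend only on its own adoptions and do not change before the first of them. Let $\alpha$ be the probability that the output adopts when port $i$ is seeded in promotion $i$ for every $i$. Let $\beta$ be this probability when all ports are seeded together.

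**Lemma 2.** *Fix a gadget with $d\le T$ ports and $\alpha,\beta>0$. Consider the instances of unit importance built from copies of it together with either (i) IC nodes whose probabilities never increase, or (ii) static IC and LT nodes. In each class, approximating $\mathrm{OPT}_T$ within $(1-e^{-d})\beta/\alpha+\epsilon$ is NP-hard, and $\sup\mathrm{OPT}_T/\mathrm{OPT}_1\ge\alpha/\beta$.*

*Proof.* For the last claim, take one gadget, let the budget buy exactly its ports, make all other nodes unaffordable, and give the output arbitrarily many followers.

First, we construct the reduction for class (i). For each $P\in\mathcal P$ and $i\le d$, create a *candidate* $h_{P,i}$ of cost 1. The budget is $dk$, and all other nodes cost $dk+1$. Two candidates $h_{P,i}$ and $h_{P',i}$ *clash* if $P$ and $P'$ are different members of $\mathcal P$ that intersect.

Each candidate starts a private chain with one stage for every clashing pair $\{h,h'\}$ of the instance. The stage consists of a *guard* for $h$ and a guard for $h'$. Both follow the two guards of the previous stage, or the candidate itself in the first stage. The user of a guard for $h$ has a second node, for a substitutable item, which follows $h$. After that node adopts, the incoming probabilities of the guard drop to 0. Consequently, a seeded candidate reaches the end of its chain if and only if no clashing pair has been seeded in earlier promotions.

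Create one copy of the gadget for each element of the universe. Its port $i$ follows the end of the chain of $h_{P,i}$ for every $P$ containing the element. If $K$ nodes have been created so far, give each output $\lceil K/\eta\rceil$ followers. After division by the total number of followers, the spread is within $\eta$ of the expected fraction of outputs that adopt.

Second, we derive the gap. In the Yes case, the $k$ covering sets are disjoint. Seed their candidates with index $i$ in promotion $i$. No clash occurs, so each output adopts with probability $\alpha$.

In the No case, suppose that $\mu k$ sets are pairwise disjoint. Then $\mu\le1$ and
$$\mu\le1-e^{-\mu}+\eta\le\mu-\mu^2/3+\eta,$$
so $\mu\le\sqrt{3\eta}$. Given a campaign, let $\tau$ be the first promotion by whose end a clashing pair has been seeded, or $\tau=T$ if there is none. The candidates seeded before $\tau$ reach at most a fraction $d\sqrt{3\eta}$ of the gadgets. Those seeded after $\tau$ reach none. Every other gadget is reached only in promotion $\tau$, if at all. Its output then adopts with probability at most $\beta$, because a single promotion is monotone. The expected fraction of adopting outputs is therefore at most
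$$(1-e^{-d}+\eta)\beta+d\sqrt{3\eta}.$$
A sufficiently small $\eta$ gives the claimed gap.

Finally, for class (ii), we replace each guard for $h$ by a static tube. Let $1/\delta$ be an integer, $L=2/\delta^2$ and $m=8/\delta^5$. The tube has layers $0,\dots,L$ of $m$ nodes each, and then one exit node. Every node after layer 0 is an LT node that picks a uniformly random parent in the preceding layer. All nodes of layer 0 follow the previous stage, and a fixed $\delta$ fraction of them also follow $h$.

If the previous stage adopts no later than $h$, the whole tube adopts at once, as the guard would. Suppose instead that $h$ adopts earlier. In that promotion, the adopting fractions $Y_0=\delta,Y_1,\dots,Y_L$ of the layers form a martingale whose increments have variance at most $1/m$. The exit adopts with probability $\delta$. By Kolmogorov's inequality, all $Y_j\ge\delta/2$ except with probability $4L/(m\delta^2)=\delta$. When the previous stage adopts later, the exit adopts only if its fresh chain of parents avoids all earlier adopters. This has probability at most $(1-\delta/2)^L\le\delta$.

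Thus, given correct inputs, a tube deviates from its guard with probability at most $3\delta$. Choose $1/\delta$ to be at least $3/\eta$ times the number of guards. By a union bound over the first deviating tube, all tubes act as guards with probability at least $1-\eta$. The construction remains polynomial, with the tubes counted in $K$, and both bounds change by at most $\eta$. ∎

*Proof of Theorem 1.* The auxiliary nodes of Lemma 2 have carryover 0 by Lemma 1, so it suffices to supply gadgets.

(a) Let the output be a static $q$-receptive node that follows $d$ ports. It has carryover at most $1-q$, and
$$\alpha/\beta=(1-(1-q)^d)/q=\psi_{1-q}(d).$$
Take $q=1-\gamma$ if $\gamma<1$, and let $q\to0$ if $\gamma=1$. Apply Lemma 2(ii) with $d=1$ and with $d=T$.

(b) Let $q=1/(1+\gamma)$. Layer 0 consists of two ports, and layers $1,\dots,L$ have $m$ nodes each. Each of these nodes is $q$-receptive and follows the whole preceding layer. It becomes 1-receptive after a promotion in which some node of that layer adopts. The output follows all of layer $L$.

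If $A$ misses the preceding layer, both sides of (1) equal $f_v(X)$. If $A$ meets it and $v$ has not adopted, both sides equal $1-q=\gamma q$ when $X$ meets that layer, and 0 otherwise. Hence the carryover is at most $\gamma$.

Let $p_1=1-(1-q)^m$ and $p_2=p_1-q^m$. Then $\beta=p_1^L$. Now seed the ports in two promotions. Call a layer *double* if it has adopters in both promotions, and *single* if it has adopters in exactly one. After a double layer, each node adopts in promotion 1 with probability $q$, and otherwise adopts in promotion 2. The next layer is thus double with probability $p_2$, and otherwise single. After a single layer, the next is single with probability $p_1$. Therefore,
$$\frac\alpha\beta\ge p_1^{-L}\sum_{j=0}^{L-1}p_2^{\,j}(1-p_2)p_1^{L-1-j}\ \xrightarrow{L\to\infty}\ \frac{1-p_2}{p_1-p_2}=1+\gamma^m .$$
This is unbounded in $m$, and Lemma 2 completes the proof. ∎

## IV. Approximation Algorithm

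### A. Algorithm Overview

Draw all triggering sets from the *initial* perceptions, and call $v'\to v$ live if $v'\in\Theta_v$. The *reverse reachable set* $Q_z$ consists of $z$ and all nodes with a live path to $z$. A single promotion from $X$ reaches $z$ with probability $\Pr[Q_z\text{ meets }X]$.

Rose rests on two observations. (i) A set $Q_z$ met by the seeds of $j$ promotions is worth at most $\psi_\gamma(j)$ to any campaign (Theorem 2). (ii) A fractional solution that puts mass $j$ on $Q_z$ is worth at least $1-e^{-j}$ after rounding. The ratio $\rho(\gamma,T)$ is the worst quotient of these two quantities.

The optimization tools are known. The concave objective is that of Poisson rounding [17], and the budget is handled by pipage rounding [15] with partial enumeration [16].

### B. Algorithm Description

Rose takes $\epsilon,\delta\in(0,1)$ and sampling access to the initial triggering sets.

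*1. Reverse sampling.* Draw $\nu=\lceil W^2\epsilon^{-2}(n+\ln(1/\delta))\rceil$ independent reverse reachable sets $Q^1,\dots,Q^\nu$, each with root $z$ chosen with probability $w_z/W$. For $X\subseteq N$ and $\xi\in[0,1]^N$, let
$$C(X)=\frac W\nu\sum_i[Q^i\text{ meets }X],\qquad \widehat C(\xi)=\frac W\nu\sum_i\Big(1-e^{-\sum_{v\in Q^i}\xi_v}\Big),$$
$$F(\xi)=\frac W\nu\sum_i\Big(1-\prod_{v\in Q^i}(1-\xi_v)\Big).$$
The function $\widehat C$ is concave, $F$ is the multilinear extension of $C$, and $F\ge\widehat C$.

*2. Relaxation.* Let $\ell=\lceil1/\epsilon\rceil$. For every affordable set $G$ with $|G|\le\ell$, let
$$D=\{v\notin G: C(G\cup\{v\})-C(G)\le C(G)/\ell\}.$$
Maximize $\widehat C(\xi)$ to additive error $\epsilon$, subject to $\sum_vc_v\xi_v\le b$, $\xi=1$ on $G$, and $\xi=0$ outside $G\cup D$.

*3. Rounding.* While $\xi$ has two fractional coordinates, raise one and lower the other at constant cost. The function $F$ is convex along this segment, so move to an endpoint at which $F$ is no smaller. When at most one fractional coordinate remains, set it to 0.

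Rose returns the rounded set with the largest $C$ over all $G$, and seeds it in the first promotion.

### C. Theoretical Results

Throughout this subsection, the carryover is at most $\gamma\le1$, and $\psi=\psi_\gamma$. We start with two promotions.

**Lemma 3.** *For a campaign $(S,S')$ and a node $z$, let $\chi=[Q_z\text{ meets }S]$ and $\chi'=[Q_z\text{ meets }S']$. Then*
$$\Pr[z\in A_2]\le\mathbb E[\gamma^{\chi}\chi'].$$

*Proof.* Here $\Theta_v$, $f_v$ and $g_v$ refer to the initial perceptions. Add two source nodes $s$ and $s'$. Put $s$ into $\Theta_v$ for all $v\in S$, and $s'$ into $\Theta_v$ for all $v\in S'$. Since $\gamma\le1$, the expectation in Definition 2 shows that, for arbitrary sets,
$$g_v(A,X)\text{ is nondecreasing in }X,\text{ nonincreasing in }A,\text{ and at most }f_v(X).\tag{2}$$

*Step 1: a dominating process.* Let $U_v$, $v\in N$, be independent and uniform on $(0,1)$. For $M\subseteq N$, define two disjoint subsets of $M^+=M\cup\{s,s'\}$.

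- $A_M$ is the least set that contains $s$ and every $v\in M$ with $U_v\le f_v(A_M)$.
- $B_M$ is the least set that contains $s'$ and every $v\in M\setminus A_M$ with $1-U_v\le g_v(A_M,B_M)$.

A triggering model and the threshold model with the functions $f_v$ give the same distribution of adopters [2]. We may therefore take $A_1=A_N\setminus\{s\}$.

Conditioned on $A_1$, the variables $U_v$ with $v\notin A_1$ are independent and uniform on $(f_v(A_1),1)$. Hence the numbers $(1-U_v)/(1-f_v(A_1))$ can serve as the fresh thresholds of promotion 2. A non-seed $v$ then accepts a set $X$ of new adopters only if
$$1-U_v\le(1-f_v(A_1))f'_v(X)\le g_v(A_N,X),$$
by (1). A seed $v\in S'\setminus A_1$ satisfies $1-U_v<1-f_v(A_N)\le g_v(A_N,\{s'\})$. By induction on the order of adoption, $A_2\subseteq B_N$.

*Step 2: a stronger claim.* Let
$$\Phi(Z;A,B)=\psi\big([Z\text{ meets }A]+[Z\text{ meets }B]\big).$$
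Draw the triggering sets independently of the $U_v$. For $Z\subseteq M^+$, let $Q_M(Z)$ consist of $Z$ and the nodes with a live path to $Z$ inside $M^+$. We claim that
$$\mathbb E\,\Phi(Z;A_M,B_M)\le\mathbb E\,\Phi\big(Q_M(Z);\{s\},\{s'\}\big).\tag{3}$$
For $M=N$ and $Z=\{z\}$, this gives
$$\Pr[z\in A_1]+\Pr[z\in A_2]\le\mathbb E\,\psi(\chi+\chi')=\mathbb E[\chi+\gamma^\chi\chi'].$$
Since $\Pr[z\in A_1]=\mathbb E\chi$, the lemma follows from (3).

*Step 3: deleting one node.* We prove (3) by induction on $|M|$. If $Z\cap M=\emptyset$, both sides equal $\psi(|Z|)$. Otherwise, pick $v\in Z\cap M$ and set
$$M'=M\setminus\{v\},\quad A'=A_{M'},\quad B'=B_{M'},\quad Z_0=Z\setminus\{v\},\quad Z'=Z_0\cup(\Theta_v\cap M'^+).$$
Stopping each live path at its first visit to $Z$ shows that $Q_M(Z)=\{v\}\cup Q_{M'}(Z')$. The set $Z'$ is independent of $(A',B')$ and of the triggering sets of $M'$. By the induction hypothesis, applied to each value of $Z'$, it suffices to prove
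$$\mathbb E\,\Phi(Z;A_M,B_M)\le\mathbb E\,\Phi(Z';A',B').\tag{4}$$

Condition on $(A',B')$, which is independent of $U_v$. Write $a=f_v(A')$, $a'=f_v(B')$ and $g=g_v(A',B')$. Consider the disjoint events
$$E_1=\{U_v\le a\},\qquad E_2=\{U_v>a\text{ and }1-U_v\le g\}.$$
They satisfy $\Pr[E_1]=a$ and $\Pr[E_2]\le g$.

We always have $A'\subseteq A_M$. On $E_1$ we have $v\in A_M$, and outside $E_1$ we have $A_M=A'$.

Outside $E_2$, we have $B_M\subseteq B'$. To see this, we check that $B'$ is closed under the rule defining $B_M$. Let $v'\in M\setminus A_M$ satisfy $1-U_{v'}\le g_{v'}(A_M,B')$. By (2), $1-U_{v'}\le g_{v'}(A',B')$. If $v'\ne v$, this gives $v'\in B'$. If $v'=v$, then $E_1$ fails because $v\notin A_M$, so $E_2$ holds, a contradiction.

Consequently, $Z$ meets $A_M$ only if $Z_0$ meets $A'$ or $E_1$ occurs. Likewise, $Z$ meets $B_M$ only if $Z_0$ meets $B'$ or $E_2$ occurs. The conditional expectations in (4) compare as follows.

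| $Z_0$ meets | Left side is at most | Right side equals |
|---|---|---|
| neither set | $a+g$ | $a+g$ |
| $A'$ only | $1+\gamma g$ | $1+\gamma a'$ |
| $B'$ only | $1+\gamma a$ | $1+\gamma a$ |
| both sets | $1+\gamma$ | $1+\gamma$ |

Since $g\le a'$ by (2), inequality (4) holds in every case. ∎

**Theorem 2 (Local-to-global inequality).** *For every campaign $(S_1,\dots,S_T)$ and every node $z$,*
$$\Pr[z\text{ adopts}]\le\mathbb E\,\psi(J_z),\qquad\text{where } J_z=|\{t:Q_z\text{ meets }S_t\}|.$$
*In particular, $\mathrm{OPT}_T\le\psi(T)\,\mathrm{OPT}_1$.*

*Proof.* We use induction on $T$, over all instances. For $T=1$, equality holds. Let $T\ge2$. For nonempty $R\subseteq\{2,\dots,T\}$, put
$$S_R=\bigcup_{t\in R}S_t,\qquad \mu(R)=(1-\gamma)^{|R|-1}\gamma^{T-1-|R|}\ge0.$$
Every set $Q$ satisfies
$$\psi\big(|\{t\ge2:Q\text{ meets }S_t\}|\big)=\sum_R\mu(R)\,[Q\text{ meets }S_R].\tag{5}$$
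Indeed, suppose that $\gamma<1$ and that $Q$ meets $j$ of these seed sets. Then $1-\gamma$ times the right side is the probability that a random set, containing each index with probability $1-\gamma$, includes one of $j$ given indices. This equals $1-\gamma^j=(1-\gamma)\psi(j)$. The case $\gamma=1$ follows by continuity.

Condition on an outcome $A_1$ with $z\notin A_1$. The remaining promotions take place in an instance on $N\setminus A_1$ with carryover at most $\gamma$. Let $Q'_z$ be the reverse reachable set in that instance. By the induction hypothesis and (5),
$$\Pr[z\text{ adopts}\mid A_1]\le\sum_R\mu(R)\Pr[Q'_z\text{ meets }S_R\mid A_1].$$
The probability on the right is the conditional probability that $z$ adopts in the second promotion of the campaign $(S_1,S_R)$. Let $\chi=[Q_z\text{ meets }S_1]$. Averaging over $A_1$, and then applying Lemma 3 and (5), we obtain
$$\Pr[z\text{ adopts}]\le\mathbb E\chi+\sum_R\mu(R)\,\mathbb E\big[\gamma^\chi[Q_z\text{ meets }S_R]\big]=\mathbb E\big[\chi+\gamma^\chi\psi(J_z-\chi)\big]=\mathbb E\,\psi(J_z).$$
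The last claim follows from $\psi(J_z)\le\psi(T)\,[Q_z\text{ meets }\bigcup_tS_t]$. ∎

**Theorem 3.** *Rose runs in time $n^{O(1/\epsilon)}$ times a polynomial in $W$, $\log(1/\delta)$ and the input size. With probability at least $1-\delta$, its spread is at least $(\rho(\gamma,T)-4\epsilon)\,\mathrm{OPT}_T$. This holds simultaneously for all $T$, all $\gamma\le1$, and all update rules with carryover at most $\gamma$.*

*Proof.* Write $\rho=\rho(\gamma,T)$. For $1\le j\le T$,
$$\frac{1-e^{-j}}{\psi_\gamma(j)}=\Big(1-\frac1e\Big)\frac{\psi_{1/e}(j)}{\psi_\gamma(j)}.$$
If $\gamma\le1/e$, the last fraction is at least 1. Otherwise, it is the weighted average of the first $j$ terms of the decreasing sequence $(e\gamma)^{-i}$ with weights $\gamma^i$, so it is smallest at $j=T$. In both cases, $1-e^{-j}\ge\rho\,\psi(j)$.

Take an optimal campaign. We may assume that its seed sets are disjoint. Their union $S^*$ is affordable, and $J_z\le|Q_z\cap S^*|$. By Theorem 2,
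$$\mathbb E\,\widehat C(\mathbf 1_{S^*})\ge\sum_zw_z\,\mathbb E[1-e^{-J_z}]\ge\rho\,\mathrm{OPT}_T.$$

Let $\sigma(X)=\mathbb E\,C(X)$ be the spread of one promotion from $X$. By Hoeffding's inequality and a union bound over $2^{n+1}$ events, with probability at least $1-\delta$ every $X\subseteq N$ satisfies
$$C(X)\le\sigma(X)+\epsilon\quad\text{and}\quad\widehat C(\mathbf 1_X)\ge\mathbb E\,\widehat C(\mathbf 1_X)-\epsilon.$$
This event does not involve $\gamma$, $T$ or the update rule.

Order $S^*$ greedily by marginal value of $C$, and let $G$ consist of its first $\min\{\ell,|S^*|\}$ nodes. By submodularity of $C$, we have $S^*\setminus G\subseteq D$. Hence $\mathbf 1_{S^*}$ is feasible for the relaxation of $G$, and the computed solution satisfies $F(\xi)\ge\widehat C(\xi)\ge\rho\,\mathrm{OPT}_T-2\epsilon$.

Let $X\supseteq G$ be the rounded set. It is affordable. The discarded fractional node, if there is one, lies in $D$, so
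$$F(\xi)\le C(X)+C(G)/\ell\le(1+\epsilon)C(X).$$
The returned set has value at least $C(X)$ under $C$. Its spread is therefore at least
$$\frac{\rho\,\mathrm{OPT}_T-2\epsilon}{1+\epsilon}-\epsilon\ge(\rho-4\epsilon)\,\mathrm{OPT}_T,$$
where we used $\mathrm{OPT}_T\ge1$.

Last, there are $n^{O(1/\epsilon)}$ choices of $G$. Each requires one concave maximization over an explicit polytope and at most $n$ rounding steps. ∎

Theorems 1–3 establish the table in Sec. I.

## V. Detailed Derivation for the Dynamics

### A. Complementary and Substitutable Items

Fix rationals $0<r<1$ and $\lambda\ge1$. An *$(r,\lambda)$-instance* consists of IC nodes and obeys the following rules.

1. *Relevance.* In each promotion, each user $u$ regards some items as complements of $y$. This set may be personal and may change over time, for example through meta-graph weightings [1].
2. *Association.* For each such complement $x$, the edge $(u,x)\to(u,y)$ has probability at least $r$.
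3. *Lift.* After a promotion in which $u$ adopts $j\ge0$ of these complements, each edge probability into $(u,y)$ grows by a factor of at most $\lambda^j$.
4. *Substitution.* Probabilities may decrease arbitrarily at any update.

**Theorem 4.** *Let $\gamma=(\lambda-1)(1-r)/r$, and consider $(r,\lambda)$-instances with $T$ as part of the input.*

*(a) If $\gamma<1$, then $\sup\mathrm{OPT}_T/\mathrm{OPT}_1=1/(1-\gamma)$. Rose attains every constant ratio below $1-\max\{\gamma,1/e\}$, and every constant ratio above it is NP-hard.*

*(b) If $\gamma\ge1$, then $\mathrm{OPT}_T/\mathrm{OPT}_1$ is unbounded, and every constant ratio is NP-hard.*

*Proof.* First, let $\gamma\le1$. Suppose that $u$ adopts $j$ complements of $y$ while $v=(u,y)$ does not adopt. Then $0<1-f_v(A)\le(1-r)^j$. Since $\lambda=1-\gamma+\gamma/(1-r)$, Jensen's inequality gives
$$\lambda^j\le1-\gamma+\frac{\gamma}{(1-r)^j}\le1-\gamma+\frac\gamma{1-f_v(A)}.$$
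This is the condition of Lemma 1(a) with $\Lambda=\lambda^j$, so the carryover is at most $\gamma$. For $\gamma<1$, we have $\psi_\gamma(T)\le1/(1-\gamma)$ and $\rho(\gamma,T)\ge1-\max\{\gamma,1/e\}$. Theorems 2 and 3 give the positive claims.

Next, we build a gadget for arbitrary $\gamma$. Take a complete binary tree of depth $L$. Its $d=2^L$ leaves are the ports, numbered from left to right, and each leaf is its own output. Each internal vertex is a user $u$ with output $(u,y)$, who regards $x$ as a complement of $y$. She has three incoming edges:

- The node $(u,x)$ follows the output of the left child.
- The association $(u,x)\to(u,y)$ has probability $r$.
- The edge from the output of the right child to $(u,y)$ has probability $1/\lambda$, which is raised to 1 after $u$ adopts $x$.

Exchanging the names $x$ and $y$ at each left child makes every edge between users carry a single item. The gadget is an $(r,\lambda)$-instance, and its output is that of the root.

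Seed the ports in order. We claim that each output adopts with certainty, in one of the promotions assigned to the leaves below it. By induction, the left child adopts in an earlier promotion than the right child. Either the association succeeds at that time, or the raised edge succeeds later. Hence $\alpha=1$.

If the ports are seeded together, an output at height $j$ adopts with probability $\beta_j$, where
$$\beta_0=1,\qquad\beta_{j+1}=1-(1-r\beta_j)(1-\beta_j/\lambda).$$
This map is increasing on $[0,1]$, so $\beta_j$ is nonincreasing and converges to a fixed point. The fixed points are $0$ and $1-\gamma$. Thus $\lim_L\beta_L\le\max\{0,1-\gamma\}$. Lemma 2(i), applied with $L=0$ and with large $L$, gives all the negative claims. ∎

**Example 2.** Let $r=0.3$. A lift of 15% gives $\gamma=0.35<1/e$, so the classical ratio $1-1/e$ is attainable against campaigns of any length. A lift of 30% gives $\gamma=0.7$, and the threshold is $0.3$. For a lift of $3/7$ or more, no constant ratio is attainable. ■

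### B. Updates Within a Promotion

The guarantees above require perceptions to stay fixed during a cascade. This cannot be dropped, even for updates that would have carryover 0 between promotions.

**Proposition 1.** *If perceptions are updated after every propagation step, every constant ratio is NP-hard, even for $T=1$ and IC nodes whose probabilities never increase.*

*Proof.* Given a graph, create for each vertex $i$ an item $x_i$, a user $u_i$ and a candidate seed for $x_i$. The budget covers all candidates, and no other node is affordable. All edges have probability 1. From its candidate, $x_i$ reaches $u_j$ in one step for every neighbor $j$ of $i$, and reaches $u_i$ in two steps. User $u_i$ loses her preference for $x_i$ as soon as she adopts another item. Give $(u_i,x_i)$ a polynomially large number of followers.

These followers adopt exactly when $i$ is seeded and none of its neighbors is. Up to a negligible term, the optimal spread is therefore proportional to the independence number, which is NP-hard to approximate within any constant [18]. ∎

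## VI. Conclusion

When perceptions are updated between promotions, the carryover determines both the value of timing and the approximability of IMDPP. For $\gamma\le1$, gains from timing do not compound along a cascade, and reverse sampling on the initial network attains the optimal ratio. For $\gamma>1$, they compound without bound. Complementary items therefore admit a constant ratio for unrestricted $T$ exactly when the lift is offset by association, that is, when $\lambda(1-r)<1$. It remains open whether Theorem 2 extends to all submodular threshold models, and whether stepwise updates admit a constant ratio when $\lambda(1-r)<1$ and no probability ever decreases.

## References

[1] Y.-W. Teng, Y. Shi, C.-H. Tai, D.-N. Yang, W.-C. Lee, and M.-S. Chen, "Influence maximization based on dynamic personal perception in knowledge graph," arXiv:2010.07125, 2020.

[2] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," *Theory of Computing*, vol. 11, 2015.

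[3] E. Mossel and S. Roch, "Submodularity of influence in social networks: From local to global," *SIAM J. Comput.*, vol. 39, 2010.

[4] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier, "Maximizing social influence in nearly optimal time," in *SODA*, 2014.

[5] W. Lu, W. Chen, and L. V. S. Lakshmanan, "From competition to complementarity: Comparative influence diffusion and maximization," *PVLDB*, vol. 9, 2015.

[6] H.-J. Hung et al., "When social influence meets item inference," in *KDD*, 2016.

[7] P. Banerjee, W. Chen, and L. V. S. Lakshmanan, "Maximizing welfare in social networks under a utility driven influence diffusion model," in *SIGMOD*, 2019.

[8] L. Sun, W. Huang, P. S. Yu, and W. Chen, "Multi-round influence maximization," in *KDD*, 2018.

[9] F. Chierichetti, J. Kleinberg, and A. Panconesi, "How to schedule a cascade in an arbitrary graph," *SIAM J. Comput.*, vol. 43, 2014.

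[10] G. Schoenebeck and B. Tao, "Beyond worst-case (in)approximability of nonsubmodular influence maximization," *ACM Trans. Comput. Theory*, vol. 11, 2019.

[11] Q. Li, W. Chen, X. Sun, and J. Zhang, "Influence maximization with ε-almost submodular threshold functions," in *NeurIPS*, 2017.

[12] W. Chen, "The local-to-global AD-k conjecture is resolved," arXiv:2609.16663, 2026.

[13] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[14] T. Ezra, M. Feldman, and M. Schlesinger, "On the (in)approximability of combinatorial contracts," in *ITCS*, 2024; arXiv:2311.18425.

[15] A. Ageev and M. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, vol. 8, 2004.

[16] S. Khuller, A. Moss, and J. Naor, "The budgeted maximum coverage problem," *Inf. Process. Lett.*, vol. 70, 1999.

[17] S. Dughmi, T. Roughgarden, and Q. Yan, "From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions," in *STOC*, 2011.

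[18] D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," *Theory of Computing*, vol. 3, 2007.
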